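# A Short Proof of the Distributional Guarantees for De-biased Noisy Matrix Completion

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Fan, Ma and Yan proved that de-biased versions of the convex and nonconvex estimators for noisy matrix completion have nearly Gaussian errors, row by row and entry by entry. Their argument imports a long companion analysis of gradient descent, and then treats a series of remainder terms separately.

We give a short proof that uses no result from either paper. Letting the iterates rotate slowly turns the linear part of gradient descent into a fixed Sylvester operator, whose steps contract in every norm we need. An induction with two hypotheses then produces the convex solution exactly, and de-biasing deletes one term from its equation. The only outside inputs are standard concentration and perturbation inequalities. As a byproduct, the sample size condition, the noise condition and the residual bounds all improve.

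## 1 Introduction

### 1.1 Motivation: why is the proof long?

Suppose a low-rank matrix is observed on a random set of entries, each corrupted by noise. A confidence interval for an entry requires the distribution of an estimator, and the usual estimators are defined only implicitly. Chen, Fan, Ma and Yan [CFMY19] corrected the bias of two such estimators and showed that the remaining error is Gaussian up to a small residual.

Their proof has two layers. The companion paper [CCFMY20] controls gradient descent and its leave-one-out copies in several norms, and places one iterate near the convex solution. Nine further lemmas in [CFMY19] extract the Gaussian term.

Much of this work comes from rotational ambiguity. Each iterate, each leave-one-out copy and each de-shrunken version carries its own optimal alignment. Such alignments suit the Frobenius norm, but need separate perturbation arguments in the spectral and row-wise norms.

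### 1.2 A preview of the contributions

We reprove the main theorems of [CFMY19] for both estimators, replacing both layers.

1. A single identity (Lemma 1) removes the rotational ambiguity. No alignment is computed along the trajectory.
2. A single leave-one-out induction, with two hypotheses and one scalar parameter, controls the whole trajectory (Lemma 4).
3. The limit is exactly the convex solution, which is unique and has rank $r$ (Lemma 5). The same identity then yields the linear expansion of the de-biased estimator (Lemma 6).

The conclusions are also stronger.

| | [CFMY19, Theorem 5] | Theorem 3 below |
|---|---|---|
| lower bound on $np$ | $\kappa^4\mu^2r^2\log^3n$ | $\kappa^2\mu^2r^2\log n$ |
| lower bound on $\sigma_{\min}/(\sigma\sqrt{n/p})$ | $\sqrt{\kappa^4\mu r\log n}$ | $\sqrt{\kappa^2\log n}$ |
| power of $\kappa$ in the residual | $\kappa^{7/2}$ | $\kappa^{3/2}$ |

## 2 Models and notation

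**Ground truth.** The $n\times n$ matrix $M^\star$ has rank $r$ and compact SVD $U^\star\Sigma^\star V^{\star\top}$. Its extreme nonzero singular values are $\sigma_{\max}$ and $\sigma_{\min}$, with ratio $\kappa$. Its balanced factors are $X^\star=U^\star\Sigma^{\star1/2}$ and $Y^\star=V^\star\Sigma^{\star1/2}$.

**Observations.** Let $\chi_{ij}$ be i.i.d. Bernoulli$(p)$ variables and $\Omega=\{(i,j):\chi_{ij}=1\}$. Independently, let $E$ have i.i.d. $\mathcal N(0,\sigma^2)$ entries with $\sigma>0$, and put $M=M^\star+E$. The data are $\mathcal P_\Omega(M)=[\chi_{ij}M_{ij}]$.

**Incoherence.** The rows $u_i$ of $U^\star$ and $v_j$ of $V^\star$ have norm at most $\sqrt{\mu r/n}$. Necessarily $\mu\ge1$.

**Notation.** We write $\|\cdot\|$ for the spectral or Euclidean norm, $\|\cdot\|_{2,\infty}$ for the largest row norm, $\circ$ for the entrywise product and $\dagger$ for the pseudo-inverse. The $k$th row of $D$, viewed as a column vector, is $D_k$. Factors are stacked as $F=[X;Y]\in\mathbb R^{2n\times r}$. The *dilation* of a matrix $Z$ is $\left[\begin{smallmatrix}0&Z\\Z^\top&0\end{smallmatrix}\right]$. The symbols $\lesssim,\gtrsim,\asymp$ hide constants, which may depend on the tuning constants of Section 3.1.

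## 3 Estimators and main results

### 3.1 Background: the two estimators

All tuning is as in [CFMY19]. Take $\lambda=C_\lambda\sigma\sqrt{np}$ for a large constant $C_\lambda$.

**Convex relaxation.** Let $Z$ be any minimizer of
$$\phi(Z)=\tfrac12\|\mathcal P_\Omega(Z-M)\|_{\rm F}^2+\lambda\|Z\|_*.$$
Let $(X,Y)$ factor its best rank-$r$ approximation, with $X^\top X=Y^\top Y$.

**Nonconvex optimization.** Run gradient descent with step size $\eta\asymp1/(n^6\kappa^3\sigma_{\max})$ on
$$f(F)=\frac1{2p}\|\mathcal P_\Omega(XY^\top-M)\|_{\rm F}^2+\frac\lambda{2p}\|F\|_{\rm F}^2$$
for at most $t_0\asymp n^{23}$ steps. Return the first iterate $(X,Y)$ with $\|\nabla f\|_{\rm F}\le n^{-5}(\lambda/p)\sqrt{\sigma_{\min}}$, and put $Z=XY^\top$.

The proof in [CFMY19] starts this algorithm at $F^\star$. That paper also allows the *spectral start*, namely the balanced rank-$r$ factors of $p^{-1}\mathcal P_\Omega(M)$, but omits the argument. Every theorem below holds for the convex estimator and for the start $F^\star$. It also holds for the spectral start if, for a large constant $C$,
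$$np\ge C\kappa^4\mu^2r^2\log n\qquad\text{and}\qquad\sigma\sqrt{n/p}\ge n^{-2}\sigma_{\min}.\tag{3.1}$$

**Remark 1.** The first condition in (3.1) follows from the hypotheses of [CFMY19]. The second is not stated there, but the spectral start needs some lower bound on $\sigma$ to return anything. As $\sigma\to0$ the stopping threshold vanishes, while each of the $t_0$ steps can at most halve the gradient (by the smoothness bound in Appendix D.2). The test then fails unless the noiseless spectral start is already stationary.

### 3.2 The de-biased estimators

For either estimator, [CFMY19] defines
$$M^{\rm d}=\mathcal P_{\text{rank-}r}\big[Z-p^{-1}\mathcal P_\Omega(Z-M)\big],$$
$$X^{\rm d}=X\big(I+\tfrac\lambda p(X^\top X)^{-1}\big)^{1/2},\qquad Y^{\rm d}=Y\big(I+\tfrac\lambda p(Y^\top Y)^{-1}\big)^{1/2}.$$
Here $\mathcal P_{\text{rank-}r}$ is the best rank-$r$ approximation. Let $H^{\rm d}$ be the orthogonal matrix $H$ minimizing $\|F^{\rm d}H-F^\star\|_{\rm F}$.

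### 3.3 Main results: Gaussian approximation

The following are Theorems 1 and 2 of [CFMY19].

**Theorem 1 (Low-rank factors).** *Assume $np\gtrsim\kappa^8\mu^3r^2\log^3n$ and $\sigma/\sigma_{\min}\lesssim\sqrt{p/(\kappa^8\mu n\log^2n)}$. Then*
$$X^{\rm d}H^{\rm d}-X^\star=Z_X+\Psi_X,\qquad Y^{\rm d}H^{\rm d}-Y^\star=Z_Y+\Psi_Y,$$
*where each of $Z_X$ and $Z_Y$ has i.i.d. $\mathcal N\big(0,\frac{\sigma^2}p\Sigma^{\star-1}\big)$ rows. With probability $1-O(n^{-3})$,*
$$\max\{\|\Psi_X\|_{2,\infty},\|\Psi_Y\|_{2,\infty}\}=o\big(\sigma\sqrt{r/(p\sigma_{\max})}\big).$$

**Theorem 2 (Matrix entries).** *Put $v^\star_{ij}=\frac{\sigma^2}p(\|u_i\|^2+\|v_j\|^2)$. Assume $np\gtrsim\kappa^8\mu^3r^3\log^3n$, $\sigma\sqrt{\kappa^8\mu rn\log^2n/p}\lesssim\sigma_{\min}$, and*
$$\|u_i\|+\|v_j\|\gtrsim\sqrt{\frac rn}\,\frac\sigma{\sigma_{\min}}\sqrt{\frac{\kappa^6\mu^2rn\log^3n}p}.$$
*Then $M^{\rm d}_{ij}-M^\star_{ij}=g_{ij}+\psi_{ij}$, where $g_{ij}\sim\mathcal N(0,v_{ij}^\star)$ and $|\psi_{ij}|=o(\sqrt{v^\star_{ij}})$ with probability $1-O(n^{-3})$.*

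### 3.4 Some intuition

Ignore noise, missing data and the penalty, and let $S$ be the dilation of $M^\star$. The gradient at a balanced $F=F^\star+\Delta$ is $\frac12FF^\top F-SF$, with linear part
$$\Delta\Sigma^\star-S\Delta+\tfrac12F^\star(F^{\star\top}\Delta+\Delta^\top F^\star).$$
The term containing $\Delta^\top$ creates the flat directions.

Adding $FA$ to the gradient, for any skew-symmetric $A$, only rotates the gradient flow. The choice $A=\frac12(F^{\star\top}\Delta-\Delta^\top F^\star)$ cancels the transpose and leaves
$$(F^\star F^{\star\top}-S)\Delta+\Delta\Sigma^\star.$$
The left coefficient is positive semidefinite with incoherent range, and the right coefficient is positive definite. This operator is as easy to handle row by row as in the Frobenius norm.

## 4 Prior art

**Inference for matrix completion.** The estimators, Theorems 1 and 2, the form of the leading term and its conversion into an exact Gaussian by whitening are due to [CFMY19]. Farias, Li and Peng [FLP22] follow the same outline for heterogeneous noise. Other estimators and models are treated in [XY21, CKL23, HG26]. We know of no shorter earlier proof of Theorems 1 and 2.

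**Borrowed ideas.** From [CCFMY20] we take the plan of reaching the convex solution by an iteration started at the truth and certifying it with a subgradient. We also take from it the near conservation of $X^\top X-Y^\top Y$. Leave-one-out sequences come from [ZB18, AFWZ20, MWCC20]. Stacking the factors and adding a balancing term follows [TBSSR16, ZL16]. Inequality (A.2) is a variant of the deterministic sampling bounds in [BJ14, CL19]. A norm combining spectral and row-wise errors appears in [CLY26] for noiseless completion.

**Removing the rotation.** The closest work is that of Cui and Xu [CX26]. In the symmetric model they add a penalty proportional to $\|A\|_{\rm F}^2$, which makes the loss locally strongly convex and whose gradient vanishes at optimally aligned iterates. They realign at each step and obtain convergence rates. Identification penalties appear earlier in factor analysis [CFW21].

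We add the infinitesimal rotation $FA$ and do not realign, in the manner of DeTurck's modification of the Ricci flow [DeT83]. Our contribution is the resulting normal form, and its use for the row-wise bounds, the leave-one-out comparison and the de-biasing step alike.

## 5 Architecture of the proof

We prove two quantitative statements, which contain Theorems 5 and 6 of [CFMY19]. Define
$$\rho=\frac\sigma{\sigma_{\min}}\sqrt{\frac{\kappa^3\mu rn\log n}p}+\sqrt{\frac{\kappa^3\mu^3r^3\log^2n}{np}}.$$

**Theorem 3.** *Assume, for a large constant $C$ and a small constant $c>0$, that*
$$np\ge C\kappa^2\mu^2r^2\log n,\qquad\sigma\sqrt{\kappa^2n\log n/p}\le c\,\sigma_{\min}.\tag{5.1}$$
*Then the decomposition in Theorem 1 holds, and with probability $1-O(n^{-10})$,*
$$\max\{\|\Psi_X\|_{2,\infty},\|\Psi_Y\|_{2,\infty}\}\lesssim\frac{\sigma\rho}{\sqrt{p\sigma_{\min}}}.$$

**Theorem 4.** *Under (5.1), the decomposition in Theorem 2 holds for every $(i,j)$, and with probability $1-O(n^{-10})$,*
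$$|\psi_{ij}|\lesssim(\|u_i\|+\|v_j\|)\frac{\sigma\sqrt\kappa\,\rho}{\sqrt p}+\frac{\sigma^2\kappa\mu r\log n}{p\,\sigma_{\min}}.$$

For large $n$, the hypotheses of Theorem 1 imply (5.1) and $\rho\lesssim\sqrt{r/(\kappa\log n)}$. Those of Theorem 2 imply (5.1) and make both terms above $O(\sqrt{v_{ij}^\star/\log n})$. Theorems 1 and 2 follow.

**Remark 2.** The noise condition of [CFMY19, Theorem 5] contains a factor $\sqrt r$ that is absent from Theorem 1, so for large $r$ it is not implied by the hypotheses of Theorem 1. Condition (5.1) has no such factor.

From now on we rescale so that $\sigma_{\min}=1$, and write
$$\ell=\log n,\quad\nu=\sqrt{\mu r/n},\quad\epsilon=\sigma\sqrt{n/p},\quad\theta=\kappa\nu^2\sqrt{n/p},\quad\tau=\lambda/p=C_\lambda\epsilon.$$
Condition (5.1) becomes
$$(\kappa\epsilon+\theta)\sqrt\ell\le c_0\tag{5.2}$$
for a small constant $c_0$. In particular $n$ is large, $\nu\le\theta\le1$, $\kappa r\le\sqrt{np}$, and $n^{-9}\le\eta\le1/(2\kappa)$.

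We fix $C_\lambda$ first, then a large $C_1$ and a small $c_1$, and finally $c_0$. Hidden constants in Lemmas 1–4 and their proofs do not depend on $C_1,c_1,c_0$. Later ones may depend on $C_1$.

### 5.1 A normal form for the gradient

Let $S,W,G$ be the dilations of $M^\star$, $p^{-1}\mathcal P_\Omega(E)$ and $[\chi_{ij}/p-1]$. Put $J=\mathrm{diag}(I_n,-I_n)$ and
$$P=F^\star F^{\star\top}-S=\mathrm{diag}(X^\star X^{\star\top},Y^\star Y^{\star\top}),\qquad\Pi=\mathrm{diag}(U^\star U^{\star\top},V^\star V^{\star\top}).$$
Throughout, $F=F^\star+\Delta$, $F'=F^\star+\Delta'$, and likewise for other decorations. Define
$$\begin{aligned}
A(\Delta)&=\tfrac12(F^{\star\top}\Delta-\Delta^\top F^\star),&B(F)&=F^\top JF=X^\top X-Y^\top Y,\\
\mathcal L\Delta&=P\Delta+\Delta\Sigma^\star,&q(\Delta)&=\Delta F^{\star\top}\Delta+\tfrac12F\Delta^\top\Delta,\\
N(\Delta)&=W-G\circ(FF^\top-F^\star F^{\star\top}),&R(\Delta)&=N(\Delta)F-\tau F-q(\Delta).
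\end{aligned}$$
The definition of $N$ ensures that
$$S+N(\Delta)\ \text{ is the dilation of }\ XY^\top-p^{-1}\mathcal P_\Omega(XY^\top-M).\tag{5.3}$$

We measure errors in the norm
$$\|D\|_\diamond=\|D\|+\nu^{-1}\|(I-\Pi)D\|_{2,\infty}.$$
Since $\|\Pi\|_{2,\infty}\le\nu\le1$, it has the following properties, which we use freely:
$$\|D\|_{2,\infty}\le\nu\|D\|_\diamond,\qquad\|D\|_\diamond\le2\|D\|+\nu^{-1}\|D\|_{2,\infty},$$
$$\|D\|_\diamond\le2\nu^{-1}\|D\|_{\rm F},\qquad\|DK\|_\diamond\le\|D\|_\diamond\|K\|.$$

**Lemma 1 (Normal form).** *For every $\Delta$,*
$$\tfrac12FF^\top F-SF+FA(\Delta)=\mathcal L\Delta+q(\Delta),\tag{5.4}$$
$$\nabla f(F)+\tfrac12JFB(F)+FA(\Delta)=\mathcal L\Delta-R(\Delta).\tag{5.5}$$
*In each of the norms $\|\cdot\|$, $\|\cdot\|_{\rm F}$ and $\|\cdot\|_\diamond$, the map $I-\eta\mathcal L$ has operator norm at most $1-\eta$, and $\mathcal L^{-1}$ has operator norm at most $1$.*

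*Proof.* Since $F^{\star\top}F^\star=2\Sigma^\star$,
$$\tfrac12F^\top F+A(\Delta)=\Sigma^\star+F^{\star\top}\Delta+\tfrac12\Delta^\top\Delta.$$
Multiply by $F$ on the left and subtract $SF=F^\star\Sigma^\star+S\Delta$ to get (5.4).

By (5.3), $\nabla f(F)=[XY^\top Y;YX^\top X]-(S+N(\Delta))F+\tau F$. Adding $\frac12JFB(F)$ turns the first term into $\frac12FF^\top F$, so (5.5) follows from (5.4).

Finally,
$$D-\eta\mathcal LD=\tfrac12(I-2\eta P)D+\tfrac12D(I-2\eta\Sigma^\star).$$
Left multiplication by $I-2\eta P$ increases none of the three norms, because $0\preceq2\eta P\preceq I$ and $(I-\Pi)P=0$. Also $\|I-2\eta\Sigma^\star\|\le1-2\eta$. This proves the first bound. The second follows from $\mathcal L^{-1}=\eta\sum_{k\ge0}(I-\eta\mathcal L)^k$. ∎

We therefore study the map
$$\mathcal T(\Delta)=(I-\eta\mathcal L)\Delta+\eta R(\Delta).$$

### 5.2 One leave-one-out induction

A *proxy for row $i$*, where $1\le i\le2n$, is a random $2n\times r$ matrix determined by the entries of $W$ and $G$ outside row and column $i$. We use $O(n^{11})$ proxies in total. They are generated by recursion (B.1), in at most three runs, without reference to any event. Below, "proxy" refers to this list.

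**Lemma 2 (Concentration).** *With probability $1-O(n^{-10})$,*
$$\|G\|\lesssim\sqrt{n/p},\quad\|W\|\lesssim\epsilon,\quad\|WF^\star\|_\diamond\lesssim\sqrt{\kappa\ell}\,\epsilon,\quad\kappa\|\Pi W\Pi\|\lesssim\theta\sqrt\ell\,\epsilon,\tag{5.6}$$
*and every proxy $\Delta'$ for row $i$ with $\|\Delta'\|_\diamond\le1$ satisfies*
$$\Big\|\sum_kG_{ik}F'_kF_k'^\top\Big\|\lesssim\theta\sqrt\ell,\qquad\big\|\big(N(\Delta')F'-WF^\star\big)_i\big\|\lesssim\nu\sqrt\ell\,\big(\epsilon\|\Delta'\|+\theta\|\Delta'\|_\diamond\big).\tag{5.7}$$
*The hidden constants are absolute.*

*Proof.* See Appendix A.3. ∎

Lemmas 3–7 are deterministic on this event. Call $\Delta$ *$\delta$-good* if

1. $\|\Delta\|_\diamond\le\delta$, and
2. for every $i$, some proxy $\Delta'$ for row $i$ satisfies $\|\Delta-\Delta'\|_{\rm F}\le\nu\delta$.

Such a proxy automatically has $\|\Delta'\|_\diamond\le3\delta$. Put $\gamma(F)=\max_i\|\sum_kG_{ik}F_kF_k^\top\|$ and $\omega=\epsilon+\theta\sqrt\ell$.

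**Lemma 3 (Properties of good points).** *Let $\Delta$ be $\delta$-good, with $\delta\le2c_1/\sqrt\kappa$. Then:*

*(a) $\gamma(F)\lesssim\theta\sqrt\ell$;*

*(b) $\|\mathcal T(\Delta)-\mathcal T(\Delta')\|_{\rm F}\le(1-\eta/2)\|\Delta-\Delta'\|_{\rm F}$ for every $\Delta'$ with $\|\Delta'\|_\diamond\le3\delta$;*

*(c) $\|N(\Delta)F-WF^\star\|_\diamond\lesssim\epsilon\sqrt\ell\,\|\Delta\|+\omega\delta$.*

*Proof.* See Appendix B.1. ∎

Only one of the two points in (b) has to be good. For this reason the leave-one-out sequences need no induction hypotheses of their own. Set
$$\delta_\star=C_1\sqrt{\kappa\ell}\,\epsilon.$$
By (5.2), $\delta_\star\le c_1/\sqrt\kappa$.

**Lemma 4 (Good points stay good).** *Let $\Delta^0$ be $\delta$-good, with $\delta_\star\le\delta\le c_1/\sqrt\kappa$. Then all iterates $\Delta^{t+1}=\mathcal T(\Delta^t)$ are $2\delta$-good, and they converge to a $2\delta$-good fixed point of $\mathcal T$.*

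*Proof.* See Appendix B.2. ∎

### 5.3 An exact characterization of the convex solution

Apply Lemma 4 with $\Delta^0=0$, which is its own proxy, and $\delta=\delta_\star$. We obtain a $2\delta_\star$-good $\hat\Delta$ such that, with $\hat N=N(\hat\Delta)$,
$$\mathcal L\hat\Delta=\hat N\hat F-\tau\hat F-q(\hat\Delta).\tag{5.8}$$

**Lemma 5 (The fixed point solves the convex program).** *One has $\|\hat N\|\le\tau/2$, $\|\hat\Delta\|\lesssim\sqrt\kappa\,\epsilon$, $A(\hat\Delta)=0$ and $B(\hat F)=0$. The matrix $\hat X\hat Y^\top$ is the unique minimizer of $\phi$. The de-biased estimators built from it satisfy*
$$M^{\rm d}=X^{\rm d}Y^{{\rm d}\top},\qquad(S+\hat N)F^{\rm d}=\tfrac12F^{\rm d}F^{{\rm d}\top}F^{\rm d}.\tag{5.9}$$

*Proof.* See Appendix C. ∎

### 5.4 De-biasing deletes one term

Rotating the input factors does not change $F^{\rm d}H^{\rm d}$, so we may take the convex factors to be $\hat F$.

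**Lemma 6 (Linear expansion).** *For the convex estimator, $\Phi=F^{\rm d}H^{\rm d}$ satisfies*
$$\|\Phi-F^\star-WF^\star\Sigma^{\star-1}\|_{2,\infty}\lesssim\sigma\rho/\sqrt p.\tag{5.10}$$

*Proof.* Since $\hat F$ is balanced, $\Phi=\hat FK$, where $K=K_0H^{\rm d}$ and $K_0=(I+2\tau(\hat F^\top\hat F)^{-1})^{1/2}$. The bounds $\sigma_r(\hat F)\ge1$ and $\sqrt{1+2x}\le1+x$ give $\|K_0-I\|\le\tau$ and
$$\|(K_0-I)\hat F^\top F^\star\|\le\|(K_0-I)\hat F^\top\hat F\|\,\|I-\hat F^\dagger\hat\Delta\|\le2\tau.$$
The matrix $\hat F^\top F^\star=2\Sigma^\star+\hat\Delta^\top F^\star$ is symmetric and $\succeq I$, so its polar factor is $I$. The polar factor of $K_0\hat F^\top F^\star$ is $H^{\rm d}$. Fact 3(i) of Appendix A therefore gives $\|K-I\|\lesssim\epsilon$. Hence $D=\Phi-F^\star=\hat\Delta+\hat F(K-I)$ obeys
$$\|D\|_\diamond\lesssim\delta_\star,\qquad\|D\|\lesssim\sqrt\kappa\,\epsilon.$$

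Optimality of $H^{\rm d}$ makes $\Phi^\top F^\star$ symmetric, that is, $A(D)=0$. By (5.4) and (5.9),
$$\mathcal LD=\hat N\Phi-q(D).$$
This is (5.8) with the shrinkage term deleted. Subtracting $\mathcal L(WF^\star\Sigma^{\star-1})$ gives
$$\mathcal L\big(D-WF^\star\Sigma^{\star-1}\big)=(\hat N\hat F-WF^\star)K+WF^\star(K-I)-q(D)-PWF^\star\Sigma^{\star-1}.$$
We bound the four terms in the $\diamond$-norm.

- The first is $O(\omega\delta_\star)$, by Lemma 3(c) and $\|\hat\Delta\|\lesssim\sqrt\kappa\,\epsilon$.
- The second is $O(\epsilon\delta_\star)$, by (5.6).
- The third is $O(\kappa\epsilon\delta_\star)$, by (A.6).
- The fourth is annihilated by $I-\Pi$, so it is at most $\sqrt2\,\kappa\|\Pi W\Pi\|\lesssim\theta\delta_\star$.

By Lemma 1, the left side of (5.10) is thus $O\big(\nu(\kappa\epsilon+\theta\sqrt\ell)\delta_\star\big)=O(\sigma\rho/\sqrt p)$. ∎

### 5.5 Transfer to the nonconvex estimator

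By (5.5), a gradient step followed by the rotation $e^{-\eta A(\Delta)}$ is almost a step of $\mathcal T$. Lemma 3(b) prevents the discrepancies from accumulating.

**Lemma 7 (The nonconvex estimator has the same expansion).** *Gradient descent stops within $t_0$ steps. For its output, $F^{\rm d}H^{\rm d}$ satisfies (5.10). Moreover, $M^{\rm d}=\Phi_X'\Phi_Y'^\top$ for some $\Phi'=[\Phi'_X;\Phi'_Y]$ that also satisfies (5.10).*

*Proof.* See Appendix D. ∎

### 5.6 From the expansion to Gaussian rows (Proof of Theorem 3)

For $i\le n$, row $i$ of $WF^\star\Sigma^{\star-1}$ is $\frac\sigma{\sqrt p}\Sigma^{\star-1/2}w_i$, where
$$w_i=\frac1{\sigma\sqrt p}\sum_k\chi_{ik}E_{ik}v_k,\qquad\Theta_i=\mathrm{Cov}(w_i\mid\Omega)=\frac1p\sum_k\chi_{ik}v_kv_k^\top.$$
Take a polar decomposition $p^{-1/2}[\chi_{i1}v_1,\dots,\chi_{in}v_n]=\Theta_i^{1/2}O_i$, where $O_i$ has orthonormal rows and depends only on $\Omega$. Put $z_i=O_iE_i/\sigma$, so that $w_i=\Theta_i^{1/2}z_i$.

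Given $\Omega$, the $z_i$ are i.i.d. $\mathcal N(0,I_r)$, so the same holds unconditionally. Let $Z_X$ have rows $\frac\sigma{\sqrt p}\Sigma^{\star-1/2}z_i$. It has the required law.

By (A.1) and Gaussian tail bounds, with probability $1-O(n^{-10})$ every $i$ satisfies
$$\|\Theta_i-I\|\lesssim\zeta:=\mu r\sqrt{\ell/(np)},\qquad\|z_i\|\lesssim\sqrt{r\ell}.$$
Hence $\|w_i-z_i\|\le\|\Theta_i-I\|\|z_i\|\lesssim\rho$. Together with (5.10), this bounds $\Psi_X$. Exchanging rows and columns gives the claim for $Y$. ∎

### 5.7 From rows to entries (Proof of Theorem 4)

For either estimator, $M^{\rm d}=\Phi_X\Phi_Y^\top$ with $\Phi$ satisfying (5.10). By (5.6) and $\rho\le\sqrt{\kappa\mu r\ell}$, we also have $\|\Phi-F^\star\|_{2,\infty}^2\lesssim\sigma^2\kappa\mu r\ell/p$. Let $w_j'$ and $\Theta_j'$ be the column analogues of $w_i$ and $\Theta_i$. Expanding the product gives
$$M^{\rm d}_{ij}-M^\star_{ij}=\frac\sigma{\sqrt p}\big(v_j^\top w_i+u_i^\top w'_j\big)+O\Big((\|u_i\|+\|v_j\|)\frac{\sigma\sqrt\kappa\rho}{\sqrt p}+\frac{\sigma^2\kappa\mu r\ell}p\Big).$$
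Given $\Omega$, the leading term is a centered Gaussian with variance
$$\hat v=\frac{\sigma^2}p\Big(v_j^\top\Theta_iv_j+u_i^\top\Theta'_ju_i+\frac{2\chi_{ij}}p\|u_i\|^2\|v_j\|^2\Big).$$
It therefore equals $\sqrt{\hat v}\,z$ with $z\sim\mathcal N(0,1)$; when $\hat v=0$, take $z=E_{11}/\sigma$. Set $g_{ij}=\sqrt{v^\star_{ij}}\,z$.

We have $|\hat v-v_{ij}^\star|\lesssim(\zeta+\nu^2/p)v^\star_{ij}\lesssim\zeta v^\star_{ij}$. With probability $1-O(n^{-10})$, the leading term thus differs from $g_{ij}$ by $O(\zeta\sqrt{\ell v^\star_{ij}})=O(\rho\sqrt{v^\star_{ij}})$, which is within the stated bound. ∎

## 6 Discussion

Once the rotation is built into the dynamics, one linear operator governs the iteration, its leave-one-out copies and the de-biased estimator. Two limitations remain.

- *Dependence on the rank.* The sample size is still quadratic in $\mu r$. One source is (A.4), which holds uniformly over all incoherent perturbations.
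- *Leave-one-out sequences.* We simplify this device but still need it. It enters only through the two bounds in (5.7).

## A Preliminaries

### A.1 Standard inequalities

**Fact 1** (matrix Bernstein; [Tro12, Theorem 6.2] applied to dilations). Let $\xi_k$ be independent and centered, with $\mathbb E|\xi_k|^j\le\frac{j!}2p^{1-j}$ for all integers $j\ge2$. Let $K_k$ be fixed matrices of a common size, with at most $2n$ rows and columns. With probability $1-n^{-30}$,
$$\Big\|\sum_k\xi_kK_k\Big\|\lesssim\Big(\frac\ell p\sum_k\|K_k\|^2\Big)^{1/2}+\frac\ell p\max_k\|K_k\|.$$
Since $np\ge\ell$, for a sum of $n$ terms this implies
$$\Big\|\sum_k\xi_kK_k\Big\|\lesssim\sqrt{n\ell/p}\,\max_k\|K_k\|.\tag{A.1}$$
The entries of $G$ and of $W/\sigma$ satisfy the moment condition.

**Fact 2** ([BvH16, Corollaries 3.9 and 3.12, Remark 3.13]). Consider a symmetric $2n\times2n$ matrix with independent centered entries on and above the diagonal, and total variance at most $a^2$ in each row. Suppose the entries are all bounded by $b$, or all Gaussian with standard deviation at most $b$. Then its norm is $O(a+b\sqrt\ell)$ with probability $1-n^{-30}$.

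**Fact 3** (perturbation bounds).

(i) [Li95] The orthogonal polar factors of invertible $r\times r$ matrices $K,K'$ differ in norm by at most $2\|K-K'\|/(\sigma_r(K)+\sigma_r(K'))$.

(ii) [Sch92] If $K,K'\succeq I$, then $\|K^{1/2}-K'^{1/2}\|\le\frac12\|K-K'\|$.

(iii) [Wed72] If $\sigma_r(Z)-\sigma_{r+1}(Z)\ge a$ and $\|Z'-Z\|\le a/4$, then the projectors onto the leading $r$ left singular vectors of $Z$ and $Z'$ differ in norm by $O(\|Z'-Z\|/a)$.

### A.2 Deterministic estimates

For matrices $Q,D,K$ with $2n$ rows,
$$\|(G\circ(QD^\top))K\|_{\rm F}\le\|G\|\,\|Q\|_{2,\infty}\Big(\sum_k\|D_k\|^2\|K_k\|^2\Big)^{1/2}.\tag{A.2}$$
Indeed, row $i$ of the matrix on the left is $Q_i^\top\sum_kG_{ik}D_kK_k^\top$, and
$$\sum_i\Big\|\sum_kG_{ik}D_kK_k^\top\Big\|_{\rm F}^2\le\|G\|^2\sum_k\|D_kK_k^\top\|_{\rm F}^2.$$
Taking $K$ to be a unit vector gives $\|G\circ(QD^\top)\|\le\|G\|\|Q\|_{2,\infty}\|D\|_{2,\infty}$.

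Now let $\|\Delta\|_\diamond,\|\Delta'\|_\diamond\le1$ and $D=\Delta-\Delta'$. Since $\|F^\star\|_\diamond=\sqrt{2\kappa}$ and $FF^\top-F^\star F^{\star\top}=\Delta F^\top+F^\star\Delta^\top$,
$$\|F\|_\diamond\le3\sqrt\kappa,\qquad\max_{i,k}|(FF^\top-F^\star F^{\star\top})_{ik}|\lesssim\sqrt\kappa\,\nu^2\|\Delta\|_\diamond.\tag{A.3}$$
Given the first two bounds in (5.6), the same decomposition and (A.2) yield
$$\|N(\Delta)-W\|\lesssim\theta\|\Delta\|_\diamond/\sqrt\kappa.\tag{A.4}$$
Next,
$$N(\Delta)F-N(\Delta')F'=N(\Delta')D-(G\circ(F'D^\top))F-(G\circ(DF^\top))F.$$
Bound the first term by (A.4) and the second by (A.2). Row $i$ of the third is $D_i^\top\sum_kG_{ik}F_kF_k^\top$. Hence
$$\|N(\Delta)F-N(\Delta')F'\|_{\rm F}\lesssim(\epsilon+\theta+\gamma(F))\|D\|_{\rm F}.\tag{A.5}$$
Finally, the formula for $q$ gives
$$\|q(\Delta)\|_\diamond\lesssim\sqrt\kappa\,\|\Delta\|_\diamond\|\Delta\|,\qquad\|q(\Delta)-q(\Delta')\|_{\rm F}\lesssim\sqrt\kappa\,(\|\Delta\|+\|\Delta'\|)\|D\|_{\rm F}.\tag{A.6}$$

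### A.3 Proof of Lemma 2

By (A.1), each row and column contains at most $2np$ observed entries. Fact 2 bounds $\|G\|$ and, conditionally on $\Omega$, also $\|W\|$.

By (A.1), each row of $WF^\star$ has norm $O(\epsilon\sqrt\ell\cdot\nu\sqrt\kappa)$. With $\|WF^\star\|\lesssim\sqrt\kappa\,\epsilon$, this gives the third bound in (5.6). For the fourth, Fact 1 gives
$$\|\Pi W\Pi\|=\Big\|\sum_{i,j}\frac{\chi_{ij}E_{ij}}pu_iv_j^\top\Big\|\lesssim\sigma\Big(r\sqrt{\ell/p}+\frac{\nu^2\ell}p\Big)\lesssim\epsilon\mu r\sqrt{\ell/n}\le\frac{\theta\sqrt\ell\,\epsilon}\kappa.$$

For (5.7), condition on the proxy, which is independent of row $i$ of $(W,G)$. The first bound is (A.1) combined with (A.3). For the second, write
$$(N(\Delta')F'-WF^\star)_i=\sum_kW_{ik}\Delta'_k-\sum_kG_{ik}(F'F'^\top-F^\star F^{\star\top})_{ik}F'_k.$$
By (A.1) and (A.3), the last sum is $O(\nu\theta\sqrt\ell\|\Delta'\|_\diamond)$. By Fact 1, the first sum is at most a constant times
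$$\sigma\sqrt{\ell r/p}\,\|\Delta'\|+(\sigma\ell/p)\,\nu\|\Delta'\|_\diamond.$$
Here $\sigma\sqrt{r/p}\le\nu\epsilon$ and $\sigma\ell/p=\epsilon\ell/\sqrt{np}\le\theta\sqrt\ell$. A union bound over $O(n^{11})$ applications finishes the proof. ∎

## B Analysis of the iteration

### B.1 Proof of Lemma 3

(a) Fix $i$ and a proxy $\Delta'$ for row $i$ with $\|\Delta-\Delta'\|_{\rm F}\le\nu\delta$. Row $i$ of $G$ has norm at most $\|G\|$, so Cauchy–Schwarz gives
$$\Big\|\sum_kG_{ik}(F_kF_k^\top-F'_kF_k'^\top)\Big\|\le\|G\|\,(\|F\|_{2,\infty}+\|F'\|_{2,\infty})\,\nu\delta\lesssim\theta.$$
Add the first bound in (5.7).

(b) By (a), (A.5) and (A.6),
$$\|R(\Delta)-R(\Delta')\|_{\rm F}\lesssim(\omega+\sqrt\kappa\,\delta)\|\Delta-\Delta'\|_{\rm F}.$$
For small $c_0$ and $c_1$, the left side is at most $\frac12\|\Delta-\Delta'\|_{\rm F}$. Now use Lemma 1.

(c) With the proxy from (a), the bounds (5.7) and (A.5) give
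$$\|(N(\Delta)F-WF^\star)_i\|\lesssim\nu\sqrt\ell\,\big(\epsilon(\|\Delta\|+\nu\delta)+\theta\delta\big)+\omega\nu\delta\lesssim\nu\big(\epsilon\sqrt\ell\,\|\Delta\|+\omega\delta\big),$$
where we used $\epsilon\nu\le\theta$. By (A.4), the spectral norm of $N(\Delta)F-WF^\star$ is at most $\|W\|\|\Delta\|+\|N(\Delta)-W\|\|F\|\lesssim\omega\delta$. ∎

### B.2 Proof of Lemma 4

Define $R^{(i)}$ and $\mathcal T^{(i)}$ by setting row and column $i$ of $W$ and $G$ to zero. Starting from the proxies $\Delta^{0,(i)}$ of $\Delta^0$, put
$$\Delta^{t+1,(i)}=\mathcal T^{(i)}(\Delta^{t,(i)}),\qquad0\le t<t_1:=n^{10}.\tag{B.1}$$
These are proxies for row $i$. We show by induction that for $t\le t_1$,
$$\|\Delta^t\|_\diamond\le\delta,\qquad\max_i\|\Delta^t-\Delta^{t,(i)}\|_{\rm F}\le\nu\delta.\tag{B.2}$$
This holds at $t=0$. Assume it at time $t<t_1$, so that $\Delta^t$ is $\delta$-good.

*First hypothesis.* By Lemma 3(c), (5.6), (A.3) and (A.6),
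$$\|R(\Delta^t)\|_\diamond\lesssim\sqrt{\kappa\ell}\,\epsilon+\big((\epsilon+\theta)\sqrt\ell+\sqrt\kappa\,\delta\big)\delta\le(C_1^{-1}+c_0+c_1)\delta.$$
Our choice of constants makes $\|R(\Delta^t)\|_\diamond\le\delta$. Lemma 1 then gives $\|\Delta^{t+1}\|_\diamond\le(1-\eta)\delta+\eta\delta=\delta$.

*Second hypothesis.* Write $\Delta'=\Delta^{t,(i)}$ and $N'=N(\Delta')$. The diagonal of $N'$ vanishes, so with $e_i$ the $i$th coordinate vector,
$$R(\Delta')-R^{(i)}(\Delta')=e_i(N'F')_i^\top+N'e_iF_i'^\top.$$
By (5.6), (5.7), (A.3) and (A.4), its Frobenius norm is at most
$$\|(N'F')_i\|+\|N'\|\|F'_i\|\lesssim\nu\big(\sqrt{\kappa\ell}\,\epsilon+(\epsilon+\theta)\sqrt\ell\,\delta\big)\le(C_1^{-1}+c_0)\nu\delta.$$
Thus $\|\mathcal T(\Delta')-\mathcal T^{(i)}(\Delta')\|_{\rm F}\le\eta\nu\delta/2$. By Lemma 3(b),
$$\|\Delta^{t+1}-\Delta^{t+1,(i)}\|_{\rm F}\le(1-\eta/2)\nu\delta+\eta\nu\delta/2=\nu\delta.$$
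This proves (B.2).

*Convergence.* Every point within Frobenius distance $\nu\delta/2$ of $\Delta^{t_1}$ is $2\delta$-good, with proxies $\Delta^{t_1,(i)}$. As long as the iterates are $2\delta$-good, Lemma 3(b) gives
$$\|\Delta^{t+1}-\Delta^t\|_{\rm F}\le(1-\eta/2)^t\|\Delta^1-\Delta^0\|_{\rm F}\le2\sqrt r\,\delta\,(1-\eta/2)^t.$$
Since $\eta\ge n^{-9}$, these bounds sum over $t\ge t_1$ to at most $4n^9\sqrt r\,e^{-n/2}\delta\le\nu\delta/2$. So the iterates never leave that ball, and they converge within it. The limit is a fixed point by continuity. ∎

## C Proof of Lemma 5

We first record a statement that will also serve for the spectral start.

**Claim 1.** *Let $S+N$ be the dilation of a matrix $Z^0$, with $\|N\|<1/2$. Suppose $\sigma_r(F)\ge1$, $\tau\ge0$ and $\mathcal L\Delta+q(\Delta)=NF-\tau F$. Then $A(\Delta)=0$, $B(F)=0$, and*
$$FO=[U;V]\Lambda^{1/2},\qquad Z^0=U(\Lambda+\tau I)V^\top+Z_\perp.$$
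*Here $O$ is orthogonal, $U$ and $V$ have orthonormal columns, $\Lambda\succeq\frac12I$ is diagonal, $U^\top Z_\perp=0$, $Z_\perp V=0$ and $\|Z_\perp\|\le\|N\|$.*

*Proof.* Write $A=A(\Delta)$. By (5.4), $FA=QF$ for the symmetric matrix $Q=S+N-\tau I-\frac12FF^\top$. Since $A$ is skew-symmetric, $\|FA\|_{\rm F}^2=\mathrm{tr}(A^\top F^\top QF)=0$. Hence $A=0$ and
$$(S+N)F=F\big(\tfrac12F^\top F+\tau I\big).$$

Diagonalize $\frac12F^\top F=O\Lambda O^\top$. The columns of $FO$ are eigenvectors of $S+N$ with the positive eigenvalues $\Lambda_{jj}+\tau$. A dilation anticommutes with $J$, so the columns of $JFO$ are eigenvectors with negative eigenvalues. Thus $F^\top JF=0$.

It follows that $U=XO\Lambda^{-1/2}$ and $V=YO\Lambda^{-1/2}$ have orthonormal columns, and these form singular vector pairs of $Z^0$. By Weyl's inequality, at most $r$ singular values of $Z^0$ exceed $\|N\|$. The $r$ values $\Lambda_{jj}+\tau$ do, so $\|Z_\perp\|\le\|N\|$. ∎

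*Norm bounds.* By (A.4), $\|\hat N\|\le\|W\|+O(C_1\theta\sqrt\ell\,\epsilon)\le\tau/2$, since $C_\lambda$ is large and $c_0$ is small. By (5.8), Lemma 1 and (A.6),
$$\|\hat\Delta\|\lesssim\sqrt\kappa\,\epsilon+\sqrt\kappa\,\delta_\star\|\hat\Delta\|.$$
Absorbing the last term gives $\|\hat\Delta\|\lesssim\sqrt\kappa\,\epsilon$.

*Optimality.* Put $\hat Z=\hat X\hat Y^\top$. By (5.3), Claim 1 applies to $\hat\Delta$ with $Z^0=\hat Z-p^{-1}\mathcal P_\Omega(\hat Z-M)$. It gives $A(\hat\Delta)=B(\hat F)=0$, $\hat Z=U\Lambda V^\top$, and
$$\Gamma:=\lambda^{-1}\mathcal P_\Omega(M-\hat Z)=UV^\top+Z_\perp/\tau,\qquad\|Z_\perp/\tau\|\le\tfrac12.$$
Thus $\|\Gamma\|=1$ and $\langle\Gamma,\hat Z\rangle=\|\hat Z\|_*$. For every $Z$,
$$\phi(Z)-\phi(\hat Z)=\tfrac12\|\mathcal P_\Omega(Z-\hat Z)\|_{\rm F}^2+\lambda\big(\|Z\|_*-\langle\Gamma,Z\rangle\big).$$
Both terms are nonnegative, so $\hat Z$ is a minimizer.

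*Uniqueness.* At any minimizer $Z$ both terms vanish. Each right singular vector $b$ of $Z$ with nonzero singular value then has $\|\Gamma b\|=1$, which places $b$ in the range of $V$. Hence $Z-\hat Z=D\hat Y^\top$ for some $D$, and
$$0=\frac1p\|\mathcal P_\Omega(D\hat Y^\top)\|_{\rm F}^2=\sum_{i\le n}D_i^\top\Big(\hat Y^\top\hat Y+\sum_kG_{ik}\hat F_k\hat F_k^\top\Big)D_i\ge\big(\tfrac12-\gamma(\hat F)\big)\|D\|_{\rm F}^2.$$
Lemma 3(a) forces $D=0$.

*De-biasing.* The definitions now give $M^{\rm d}=U(\Lambda+\tau I)V^\top$ and $F^{\rm d}O=[U;V](\Lambda+\tau I)^{1/2}$. Both identities in (5.9) follow. ∎

## D Proof of Lemma 7

### D.1 The starting point is good

For the start $F^\star$, take $\Delta^0=0$ and $\delta=\delta_\star$.

For the spectral start, put $W^{\rm sp}=W+G\circ(F^\star F^{\star\top})$, so that $S+W^{\rm sp}$ is the dilation of $p^{-1}\mathcal P_\Omega(M)$. Since $|M^\star_{ij}|\le\kappa\nu^2$, Minkowski's inequality shows that the entries of $W^{\rm sp}/(\sigma+\kappa\nu^2)$ satisfy the moment condition of Fact 1. Also $\|W^{\rm sp}\|\lesssim\epsilon+\theta$ by (A.2).

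Apart from the bounds on $\|W\|$ and $\|G\|$, the proofs of Lemmas 2–4 use only independence across positions, this moment condition, $\tau\lesssim\epsilon$, and (5.2). They therefore apply with $(W,G,\tau,\epsilon)$ replaced by $(W^{\rm sp},0,0,\epsilon+\theta)$. The new version of (5.2) follows from (3.1) and (5.1). We include the corresponding event in that of Lemma 2.

Started at $0$, this run converges to a $\delta$-good point $\Delta^0$, where
$$\delta=2C_1\sqrt{\kappa\ell}\,(\epsilon+\theta)\le c_1/\sqrt\kappa.$$
By Claim 1 with $\tau=0$, the matrix $F^\star+\Delta^0$ is a rotation of the spectral start. Its proxies are also proxies for $(W,G)$.

In both cases $F^\star+\Delta^0$ is balanced and $\delta_\star\le\delta\le\min\{c_1/\sqrt\kappa,\,n^2\epsilon\}$. By Lemma 4, the iterates $\Delta^{t+1}=\mathcal T(\Delta^t)$ of the original map are $2\delta$-good. They converge to $\hat\Delta$, by Lemma 3(b) with $\Delta'=\hat\Delta$.

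### D.2 Gradient descent follows the iteration

On the convex set $\{\|\Delta\|_\diamond\le1\}$ we have the crude bound $\gamma(F)\le\sqrt n\|G\|\|F\|_{2,\infty}^2\lesssim\sqrt n$. By (A.5) and $\kappa\le\sqrt n$, the gradient $\nabla f$ is $O(\sqrt n)$-Lipschitz there in the Frobenius norm. Also $\nabla f(\hat F)=0$, by (5.5) and Lemma 5.

Put $\tilde F^0=F^\star+\Delta^0$ and
$$\tilde F^{t+1}=(\tilde F^t-\eta g^t)\,e^{-\eta A^t},\qquad A^t=A(\tilde\Delta^t).$$
Here $g^t=\nabla f(\tilde F^t)$ if this has Frobenius norm above $n^{-5}\tau$, and $g^t=0$ otherwise. The matrix $e^{-\eta A^t}$ is orthogonal, and $\nabla f(FO)=\nabla f(F)O$ for orthogonal $O$. So $\tilde F^t$ is a rotation of the $t$th gradient iterate until the stopping test is passed, and a rotation of the output afterwards.

We claim that $d_t=\|\tilde\Delta^t-\Delta^t\|_{\rm F}\lesssim n^{-5}\delta$ for all $t$. Suppose that $d_s\le\nu\delta/2$ for $s\le t$. For these $s$ we have $\|\tilde\Delta^s\|_\diamond\le3\delta$, and so
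$$\|A^s\|\lesssim\sqrt\kappa\,\delta,\qquad\|g^s\|_{\rm F}\lesssim\sqrt{nr}\,\delta,\qquad|f(\tilde F^s)-f(\hat F)|\lesssim\sqrt n\,r\delta^2.$$
Each gradient step stays in the convex set above. By smoothness it lowers $f$ by at least $\frac\eta2\|g^s\|_{\rm F}^2$, and rotations preserve $f$. Hence
$$\eta\sum_{s<t}\|g^s\|_{\rm F}^2\lesssim\sqrt n\,r\delta^2.\tag{D.1}$$

The gradient $g=\nabla f(F)$ equals a dilation times $F$, plus $\tau F$. Since dilations anticommute with $J$,
$$B(F-\eta g)=(1-2\eta\tau)B(F)+\eta^2g^\top Jg.$$
Rotations preserve $\|B\|_{\rm F}$, and $B(\tilde F^0)=0$. By (D.1), $\|B(\tilde F^t)\|_{\rm F}\lesssim\eta n\delta^2$.

Now (5.5) gives
$$\begin{aligned}\tilde\Delta^{t+1}-\mathcal T(\tilde\Delta^t)={}&\eta\big(\nabla f(\tilde F^t)-g^t\big)+\tfrac\eta2J\tilde F^tB(\tilde F^t)\\&+\tilde F^t\big(e^{-\eta A^t}-I+\eta A^t\big)-\eta g^t\big(e^{-\eta A^t}-I\big).\end{aligned}$$
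The first term has Frobenius norm at most $\eta n^{-5}\tau$. The others are $O(\eta^2n\delta)$, because $\sqrt\kappa\,\delta\le1$ and $\kappa r\le\sqrt n$. Since $\tau\lesssim\delta$ and $\eta\lesssim n^{-6}$, Lemma 3(b) yields
$$d_{t+1}\le(1-\eta/2)d_t+O(\eta n^{-5}\delta).$$
The same recursion holds at all earlier times, and $d_0=0$. So $d_{t+1}\lesssim n^{-5}\delta$, which is below $\nu\delta/2$ and closes the induction.

Each step before stopping adds at least $\eta n^{-10}\tau^2$ to the left side of (D.1). The number of such steps is therefore
$$O\big(n^{16.5}\kappa^4r\,(\delta/\epsilon)^2\big)=O(n^{22.5}),$$
which is below $t_0$. Letting $t\to\infty$ shows that some rotation $F'$ of the output obeys
$$h:=\|F'-\hat F\|_{\rm F}\lesssim n^{-5}\delta\le n^{-3}\epsilon.$$

### D.3 Transfer of the expansion

The right side of (5.10) is at least $\epsilon/n$. It therefore suffices to come within $O(n^{-2}\epsilon)$, in spectral norm, of the matrix $\Phi$ of Lemma 6.

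*Factors.* By Fact 3(ii), the de-shrunken versions of $F'$ and $\hat F$ differ by $O(\kappa h)$. By Fact 3(i), their alignments $H^{\rm d}$ differ by $O(\kappa^{3/2}h)$. The aligned factors thus differ by $O(\kappa^2h)=O(n^{-2}\epsilon)$.

*Matrix.* The two versions of $Z-p^{-1}\mathcal P_\Omega(Z-M)$ differ by $O(\sqrt\kappa\,h/p)$. By Appendix C, the convex one has norm $O(\kappa)$ and $\sigma_r-\sigma_{r+1}\ge1/2$. By Fact 3(iii) and $\kappa^2\le np$, the nonconvex de-biased matrix $M'$ satisfies
$$\|Q\|\lesssim\kappa^{3/2}h/p\lesssim n^{-2}\epsilon,\qquad\text{where }Q=M'-\Phi_X\Phi_Y^\top.$$

Put $\Phi_Y'^\top=\Phi_X^\dagger M'=\Phi_Y^\top+\Phi_X^\dagger Q$. This matrix has rank $r$, so it has the same row space as $M'$. Hence $M'=\Phi'_X\Phi_Y'^\top$ with
$$\Phi'_X=M'(\Phi_Y'^\top)^\dagger=\Phi_X+(I-\Phi_X\Phi_X^\dagger)\,Q\,(\Phi_Y'^\top)^\dagger.$$
Both pseudo-inverses have norm $O(1)$, so $\|\Phi'-\Phi\|\lesssim n^{-2}\epsilon$. ∎
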